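\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\uQ}{\underline{Q}}

\title{Q-Learning beyond Quantization: Convergence and Near Optimality of\\ Linear Function Approximation under Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning converges and is nearly optimal when the state of a Markov decision process is finely quantized. With other linear features it can diverge. We show that the unmodified algorithm converges almost surely with tile coding, splines, radial basis functions, random Fourier features or any orthonormal basis, once the features are fine enough. This holds for every discount factor $\beta$ and every ergodic stationary exploration policy whose action probabilities are bounded below. The model need only have a compact transition operator, and no continuity is assumed. The error of the limit and the loss of its greedy policy are bounded by a constant times the best approximation error of the optimal Q-function. Compactness is also necessary: if it fails, then after one action is duplicated, some orthonormal basis causes divergence at infinitely many truncation levels. For kernels that are Lipschitz in total variation, the critical tile size for tile coding is of exact order $1-\beta$. Under weak continuity alone, which suffices for one quantizer, two overlapping quantizers can diverge at every dyadic resolution.
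\end{abstract}

\section{Introduction}

Consider a Markov decision process (MDP) with a standard Borel state space $\X$ and a finite action set $\U$. At time $t$ the controller sees $X_t$, chooses $U_t$ and pays $c(X_t,U_t)$, where $c$ is bounded and measurable. The next state is drawn from a stochastic kernel $\cT(\cdot|X_t,U_t)$. For a discount factor $\beta\in(0,1)$, the cost of a policy $\gamma$ and the optimal cost are
\[
J_\beta(x,\gamma)=E_x^\gamma\Big[\sum_{t=0}^\infty\beta^tc(X_t,U_t)\Big],\qquad J^*_\beta(x)=\inf_\gamma J_\beta(x,\gamma).
\]
We write $z=(x,u)$, $Z_t=(X_t,U_t)$ and
\[
Tv(z)=\int v(y)\,\cT(dy|z),\qquad \uQ(x)=\min_{u}Q(x,u),\qquad FQ=c+\beta T\uQ .
\]
The optimal Q-function $Q^*$ is the unique bounded fixed point of $F$, and $J_\beta^*=\uQ^*$ \citep{HL96}.

When the model is unknown, one picks bounded measurable features $\phi:\X\times\U\to\R^M$, sets $Q_t=\theta_t^\top\phi$, and runs the recursion of \citet{Watkins89} along a single trajectory:
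\begin{equation}\label{alg}
\theta_{t+1}=\theta_t+\frac{G_t}{t+1}\,\phi(Z_t)\Big(c(Z_t)+\beta\,\uQ_t(X_{t+1})-Q_t(Z_t)\Big).
\end{equation}
The matrices $G_t$ set the learning rates and are usually scalar or diagonal.

\citet{KSY23} studied \eqref{alg} when the features are the indicators of the bins of a quantizer. They proved that it converges, and that under weak continuity of $\cT$ its limit becomes optimal as the bins shrink. Piecewise constant functions approximate poorly, however, and in practice one uses overlapping tiles \citep{Sutton96} or smooth bases \citep{KOT11}. This paper asks when refining such features gives the same two guarantees.

\subsection{Literature Review}

\subsubsection{Quantization and other averaging schemes}

Averaging over bins does not increase the supremum norm, so it preserves the contraction property of $F$. This principle underlies the work of \citet{Gordon95}, \citet{TVR96}, \citet{SS04} and \citet{ShahXie18}, and its infinite-dimensional form in \citet{Wang26}. Apart from quantization, these schemes use an averaging update that differs from \eqref{alg}. For a Lipschitz model on a compact subset of $\R^d$, \citet{KSY23} bound the loss of quantized Q-learning by $O(M^{-1/d})$. \citet{BKY25} treat quantizer design on unbounded spaces, and \citet{Kara26} treats non-Markov data. Both single out quantization as one of the few cases in which \eqref{alg} is known to converge.

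\subsubsection{Q-learning with general linear features}

\citet{Baird95} showed that \eqref{alg} can diverge even when the features represent every function on a finite space. Accuracy of the features therefore does not imply stability. \citet{MMR08} proved convergence when the feature covariance under exploration dominates $\beta^2$ times the covariance under each greedy policy. If exploration is uniform and the features span the indicator of an action, this forces $\beta^2|\U|<1$. \citet{LeeLim26} give a condition through the joint spectral radius of a family of matrices built from the model and the features. \citet{Meyn24} and \citet{LXZ25} prove boundedness of the iterates under specially designed exploration, and \citet{MehtaMeyn26} show that such exploration does not ensure convergence. Other results change the algorithm, for instance by target networks and truncation \citep{CCM23}, or work with batch regressions \citep{MS08}.

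The idea that instability comes from generalization between distant states is due to earlier authors. For finite MDPs, \citet{AKA19} show that the expected update is a contraction if the kernel of the features is strongly diagonally dominant. \citet{YAA22} use Fourier features to narrow this kernel and report better stability. Diagonal dominance cannot hold on a space without atoms, where the diagonal has no mass. To our knowledge, no convergence theorem for \eqref{alg} with tile coding, splines or a Fourier basis has been available for general discount factors and exploration policies.

\medskip
\noindent{\bf Contributions and Main Results.}
\begin{itemize}
\item Section \ref{s:model} introduces \emph{asymptotically local} sequences of features. They include the standard choices (Proposition \ref{p:features}). Theorems \ref{t:flow} and \ref{t:error} give an explicit criterion for stability and near optimality of the averaged recursion.
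\item Section \ref{s:alg} contains the main result, Theorem \ref{t:main}. If $T$ is compact, then \eqref{alg} converges for all sufficiently fine members of any asymptotically local sequence. The error is at most a constant times the best approximation error, and the constant tends to one when optimal actions are unique.
\begin{itemize}
\item Corollary \ref{c:cube} gives the loss $O(M^{-s/d})$ for models with $s$ derivatives.
\item Corollary \ref{c:threshold} gives an explicit sufficient resolution for tile coding and splines.
\item Corollary \ref{c:dither} covers weakly continuous models by perturbing the next state.
\end{itemize}
\item Section \ref{s:sharp} proves the converses. Theorem \ref{t:necessary} shows that compactness is necessary. Theorem \ref{t:tiles} shows that the resolution in Corollary \ref{c:threshold} is sharp up to a constant, and that weak continuity does not suffice for tile coding.
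\end{itemize}
As in \citet{KSY23}, the exploration policy is fixed. We make no claim about exploration that depends on the current iterate. Errors are measured in mean square under the invariant distribution.

\subsection{Proposed Approach for General Features}

\subsubsection{Review of the Algorithm and its Mean Flow}

\begin{assumption}\label{a:explore}
Actions are drawn from a stationary policy $\gamma^*$ with $\gamma^*(u|x)\ge\varepsilon>0$ for all $x,u$. The resulting chain has an invariant probability measure $\pi$. Either the chain is positive Harris recurrent, or $\pi$ is ergodic and the law of $X_0$ is absolutely continuous with respect to $\pi$.
\end{assumption}

Let $\mu(dx,u)=\pi(dx)\gamma^*(u|x)$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$ or $L^2(\pi)$. The gains $G_t$ may depend on the trajectory. We require that they converge almost surely to a deterministic symmetric positive definite matrix $G$. The two main cases are:
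\begin{itemize}
\item \emph{Scalar rates}: $G_t=G=aI$ with $a>0$.
\item \emph{Count-based rates}: for features $\phi_i\ge0$ with $\mu(\phi_i)>0$, weight $i$ has learning rate $1/(1+\sum_{s\le t}\phi_i(Z_s))$. Then $G=\operatorname{diag}(1/\mu(\phi_i))$. With bin indicators this is the algorithm of \citet{KSY23}.
\end{itemize}
Let $V\subset L^2(\mu)$ be the span of the features, which need not be linearly independent, and let $\Pi$ be the orthogonal projection onto $V$. Define
\[
Sf(z)=\int\phi(z)^\top G\,\phi(z')\,f(z')\,\mu(dz').
\]
This operator describes how an update at $z'$ spreads to $z$. It is self-adjoint and nonnegative, with range $V$ and kernel $V^\perp$. We write $S^{-1}$ for its inverse on $V$. Averaging \eqref{alg} gives the \emph{mean flow}
\begin{equation}\label{flow}
\dot Q=S(FQ-Q),\qquad Q\in V.
\end{equation}
The right side is globally Lipschitz. We denote the solution at time $\tau$ from $Q$ by $\Psi_\tau Q$. The equilibria are the solutions of the projected Bellman equation $Q=\Pi FQ$.

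\subsubsection{Challenges and Outline of the Argument}

Refinement does not restore the usual contraction argument. For splines or overlapping tiles, the norm of $\Pi$ on bounded functions typically stays above one at every scale. Moreover, $S$ has finite rank, so it is never close to the identity in operator norm, and its nonzero eigenvalues can be arbitrarily small.

Our starting point is that errors re-enter \eqref{flow} only through $T$. It is therefore enough that $S$ act like a pointwise learning rate on the range of $T$. We compare \eqref{flow} with a tabular flow driven by the same targets. A maximum principle controls the tabular flow by the difference between the two flows. An energy identity controls that difference by a small multiple of the tabular flow, and this multiple does not depend on the small eigenvalues of $S$. The two estimates together give stability.

The tools are classical. Compactness turns strong convergence into norm convergence, as in the theory of Galerkin methods \citep{Atkinson97}. The two estimates are combined by a small-gain argument \citep{Zames66}, and exponential stability follows as in \citet{Datko70}. We pass from \eqref{flow} to \eqref{alg} by the ODE method \citep{BM00}.

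\section{Stability and Near Optimality of Projected Models}\label{s:model}

Assumption \ref{a:explore} is in force from now on. Put $f^\sharp(x)=\max_u|f(x,u)|$. Invariance of $\pi$, Jensen's inequality and the bound $\gamma^*\ge\varepsilon$ give
\begin{equation}\label{basic}
\|Tv\|\le\|v\|,\qquad \|f\|\le\|f^\sharp\|\le\varepsilon^{-1/2}\|f\|,\qquad |\uQ-\uQ'|\le(Q-Q')^\sharp .
\end{equation}

\subsection{Compactness of Transition Kernels}

\begin{assumption}\label{a:compact}
The operator $T:L^2(\pi)\to L^2(\mu)$ is compact.
\end{assumption}

\begin{example}\label{ex}
Assumption \ref{a:compact} holds in each of the following cases.
\begin{itemize}
\item[(i)] $\cT(dy|z)=p(y|z)\pi(dy)$ with $p\in L^2(\mu\otimes\pi)$. Then $T$ is Hilbert--Schmidt.
\item[(ii)] $\X=[0,1]^d$ and the transition densities lie between two positive constants. Doeblin's condition gives positive Harris recurrence. The density of $\pi$ lies between the same constants, so (i) applies.
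\item[(iii)] $X_{t+1}=f(X_t,U_t)+W_t$ on $\R^d$, with $f$ bounded and measurable and with i.i.d.\ noise of Gaussian density $g$. All transition densities, and hence that of $\pi$, lie within a factor $Ce^{C|y|}$ of $g(y)$. Again (i) applies.
\item[(iv)] $\X$ is a compact metric space and $\cT$ is continuous in total variation (Appendix \ref{app:features}).
\end{itemize}
\end{example}

\subsection{Asymptotically Local Features}

\begin{definition}
A sequence of features and limiting gains $(\phi^n,G^n)$, with operators $S_n$, is \emph{asymptotically local} if there is a measurable function $D:\X\times\U\to[D_-,D_+]\subset(0,\infty)$ such that $\|S_nf-Df\|\to0$ for every $f\in L^2(\mu)$.
\end{definition}

We also write $D$ for the multiplication operator. On a separable metric space $\X$, we say that $\phi$ is a \emph{partition of unity} if $\phi_i\ge0$, $\sum_i\phi_i=1$, $\mu(\phi_i)>0$, and each $\phi_i$ vanishes outside a Borel set $B_i\times\{u_i\}$. Examples are B-splines and tile coding. In the latter, the features are the bin indicators of $m$ quantizers, divided by $m$.

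\begin{proposition}\label{p:features}
The following sequences are asymptotically local.
\begin{itemize}
\item[(a)] Partitions of unity with count-based rates, if $\max\{\operatorname{diam}B_i:x\in B_i\}\to0$ for $\pi$-almost every $x$.
\item[(b)] The first $n$ elements of any orthonormal basis of $L^2(\mu)$ consisting of bounded functions, with $G^n=I$.
\end{itemize}
Now let $\nu$ be a measure on $\X$ such that $d\pi/d\nu$ lies between two positive constants. Give each action its own copy of state features $\psi^n$. For suitable scalar gains $G^n=a_nI$, the following are asymptotically local.
\begin{itemize}
\item[(c)] The first $n$ elements of any orthonormal basis of $L^2(\nu)$ consisting of bounded functions, such as a Fourier, Legendre or wavelet basis.
\item[(d)] For Lebesgue measure on $[0,1]^d$: uniform tile coding with any offsets, or uniform tensor B-splines of a fixed degree, with mesh tending to zero.
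\item[(e)] For Lebesgue measure on $[0,1]^d$: features for which $\psi^n(x)^\top\psi^n(x')-h_n^{-d}g((x-x')/h_n)\to0$ in $L^2(\nu\otimes\nu)$, where $g$ is a bounded probability density and $h_n\to0$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix \ref{app:features}.
\end{proof}

Case (a) allows overflow bins on unbounded spaces. Case (e) includes narrow Gaussian radial basis functions with sufficiently dense centres, and random Fourier features \citep{RR07} with sufficiently many frequencies.

\subsection{A Stability Criterion and Error Bounds}

Fix one pair $(\phi,G)$ and one function $D$ with values in $[D_-,D_+]\subset(0,\infty)$. Set $\chi=D_+/D_-$, and let $K>0$ satisfy
\begin{equation}\label{K}
\big\|(Tf^\sharp-K\|f\|)_+\big\|\le\frac{\|f\|}{2\chi}\qquad\text{for all }f\in L^2(\mu).
\end{equation}
Such a $K$ exists under Assumption \ref{a:compact}. Indeed, $\{Tf^\sharp:\|f\|\le1\}$ is relatively compact, and by Dini's theorem $\|(g-K)_+\|\to0$ uniformly for $g$ in a compact set as $K\to\infty$. If $\cT(\cdot|z)\le\kappa\pi$ for all $z$, one can take $K=\sqrt{\kappa/\varepsilon}$. Define
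\[
A=\frac{\chi K}{1-\beta},\qquad B=\varepsilon^{-1/2},\qquad \Gamma=2(A+B).
\]
These constants do not depend on the features. The features enter through
\[
\eta_p=\int_0^\infty\big\|(S-D)e^{-\tau D}T\big\|_{L^p(\pi)\to L^2(\mu)}\,d\tau,\qquad p\in\{2,\infty\}.
\]
When $D=1$, $\eta_p$ is simply the norm of $(S-I)T$. Our criterion is
\begin{equation}\label{crit}
A\eta_\infty+B\eta_2\le\tfrac14 .
\end{equation}

\begin{theorem}\label{t:flow}
Under \eqref{K} and \eqref{crit}, there is $C<\infty$ such that
\[
\|\Psi_\tau Q-\Psi_\tau Q'\|\le Ce^{-\tau/C}\|Q-Q'\|\qquad\text{for all }Q,Q'\in V,\ \tau\ge0 .
\]
The equation $Q=\Pi FQ$ has exactly one solution $\hat Q$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:flow}.
\end{proof}

\begin{theorem}\label{t:error}
Under \eqref{K} and \eqref{crit}, let $\cE=\|Q^*-\Pi Q^*\|$, and let $\hat\gamma$ be a greedy policy for $\hat Q$. Then
\[
\|(\hat Q-Q^*)^\sharp\|\le2\Gamma\,\cE,\qquad \|J_\beta(\cdot,\hat\gamma)-J_\beta^*\|\le4\Gamma(\Gamma+1)\,\cE .
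\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:error}.
\end{proof}

The quantities $\eta_p$ only have to fall below a fixed level. After that, the error is governed by the approximation of the single function $Q^*$.

\section{The Q-Learning Algorithm and its Convergence to Near-Optimality}\label{s:alg}

\subsection{Convergence of the Iterates}

The following form of the ODE method needs neither mixing nor a prior bound on the iterates.

\begin{lemma}\label{l:track}
For each integer $N\ge2$ there are random $\delta_t\in[0,\infty]$, tending to zero almost surely, such that whenever $\delta_t<\infty$,
\[
\max_{t\le s\le Nt}\big\|Q_s-\Psi_{\log(s/t)}Q_t\big\|\le\delta_t\big(\|c\|_\infty+\|Q_t\|\big).
\]
The $\delta_t$ depend on the trajectory and the gains, but not on the value of $\theta_t$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:track}.
\end{proof}

\begin{theorem}\label{t:main}
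Let Assumptions \ref{a:explore} and \ref{a:compact} hold, and let $(\phi^n,G^n)$ be asymptotically local. Then $\cE_n=\|Q^*-\Pi_nQ^*\|\to0$, and there is $n_0$ such that the following hold for $n\ge n_0$.
\begin{itemize}
\item[(i)] The equation $Q=\Pi_nFQ$ has a unique solution $\hat Q_n$. Run \eqref{alg} with features $\phi^n$, any $\theta_0$, and gains converging to any positive multiple of $G^n$. Then almost surely $Q_t\to\hat Q_n$, uniformly on a set of full $\mu$-measure.
\item[(ii)] For every greedy policy $\hat\gamma_n$ of $\hat Q_n$, with $\Gamma$ independent of $n$,
\[
\|\hat Q_n-Q^*\|\le2\Gamma\cE_n,\qquad\|J_\beta(\cdot,\hat\gamma_n)-J^*_\beta\|\le4\Gamma(\Gamma+1)\cE_n .
\]
\item[(iii)] If the optimal action is unique at $\pi$-almost every state, then $\|\hat Q_n-Q^*\|=(1+o(1))\,\cE_n$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

By (iii), the limit of Q-learning is asymptotically as accurate as a least squares fit to the true $Q^*$. Since any multiple of $G^n$ is allowed, the learner does not need to know the constants $a_n$ of Proposition \ref{p:features}.

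\subsection{Error Analysis for Specific Classes of Models}

The three corollaries below are proved in Appendix \ref{app:cor}.

\subsubsection{Models with Transition Densities}

\begin{corollary}\label{c:cube}
Let $\X=[0,1]^d$, and let the transition density $p(y|x,u)$ lie between two positive constants. Fix any $\beta$, any exploration policy with $\gamma^*\ge\varepsilon$, and any sequence of features from Proposition \ref{p:features}(c)--(e), with $\nu$ Lebesgue measure. Then Theorem \ref{t:main} applies to \eqref{alg} with learning rate $a/(t+1)$, for every $a>0$.

Suppose also that $c(\cdot,u)$ and $p(y|\cdot,u)$ have continuous derivatives up to order $s$, bounded uniformly in $y$. Then tensor B-splines of degree at least $s-1$ with $M$ weights give
\[
\|J_\beta(\cdot,\hat\gamma)-J^*_\beta\|=O(M^{-s/d}).
\]
\end{corollary}

\subsubsection{Kernels Lipschitz in Total Variation}

We normalize $\|\cdot\|_{TV}$ so that mutually singular probability measures are at distance $2$.

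\begin{corollary}\label{c:threshold}
Suppose $\|\cT(\cdot|x,u)-\cT(\cdot|x',u)\|_{TV}\le\alpha_T\operatorname{dist}(x,x')$, and let $K$ satisfy \eqref{K} with $\chi=1$. Use any partition of unity with count-based rates, and put $\bar L=\max_i\operatorname{diam}B_i$. If
\[
\alpha_T\bar L\le\min\Big\{\frac{1-\beta}{8K},\ \frac{\varepsilon}{128}\Big\},
\]
then \eqref{alg} converges almost surely to $\hat Q$, and the bounds of Theorem \ref{t:error} hold.
\end{corollary}

The condition does not depend on the number or the placement of the tilings. For comparison, when $c$ is $\alpha_c$-Lipschitz, the loss bound of \citet{KSY23} for one quantizer reads, in terms of $\bar L$,
\[
\Big(\alpha_c+\frac{\beta\alpha_T\|c\|_\infty}{1-\beta}\Big)\frac{2\bar L}{1-\beta}.
\]
It improves on the trivial bound $2\|c\|_\infty/(1-\beta)$ only if $\beta\alpha_T\bar L<1-\beta$. For fixed $K$ and $\varepsilon$, overlapping features thus become stable at the same order of resolution at which this bound becomes informative.

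\subsubsection{Weakly Continuous Kernels}

Let $\X$ be a compact metric space, $c$ continuous and $\cT$ weakly continuous. Then $J_\beta^*$ has a modulus of continuity $\omega$. Suppose that $\pi$ dominates a positive multiple of a known probability measure $\nu$ of full support. The \emph{dithered} algorithm replaces $X_{t+1}$ in \eqref{alg} by a fresh draw from $\nu$ conditioned on the ball of radius $\sigma$ around $X_{t+1}$. The trajectory itself is unchanged.

\begin{corollary}\label{c:dither}
For every $\sigma>0$ and every asymptotically local sequence, the dithered algorithm converges almost surely for all large $n$. The greedy policies of its limits satisfy
\[
\limsup_{n\to\infty}\int\big(J_\beta(x,\hat\gamma_n)-J^*_\beta(x)\big)\,\pi(dx)\le\frac{2\beta\,\omega(\sigma)}{(1-\beta)^2}.
\]
\end{corollary}

\section{Necessity of Compactness and Sharpness of the Resolution}\label{s:sharp}

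\subsection{Models with a Non-Compact Transition Operator}

Some models are stable without compactness. For example, with a single action \eqref{alg} is on-policy temporal difference learning. We show that such stability never survives a relabelling of the actions.

Fix an action $a$ and a number $\lambda\ge2$. The \emph{$\lambda$-split model} has an extra action $b$ with the same cost and transitions as $a$. Whenever $\gamma^*$ selects $a$, it is relabelled $b$ with probability $\lambda^{-2}$. This changes neither the optimal cost nor the state process. Let $\mu_\lambda$ be the resulting state-action measure.

\begin{theorem}\label{t:necessary}
Let Assumption \ref{a:explore} hold. For any $\beta$ and $c$, the following are equivalent.
\begin{itemize}
\item[(a)] $T$ is compact.
\item[(b)] For every $\lambda\ge2$ and every orthonormal basis of $L^2(\mu_\lambda)$ consisting of bounded functions, the following holds for all large $n$. With the first $n$ basis functions as features, the sequence $\|Q_t\|$ is almost surely bounded, for every $\theta_0$ and all scalar gains $G_t\to I$.
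\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:necessary}.
\end{proof}

The proof adds one carefully chosen function to a fine quantizer. It is a nonlinear analogue of the construction of spurious Galerkin eigenvalues by \citet{Pokrzywa79}.

\subsection{Tile Coding with Two Tilings}

Give the plane the maximum norm. \emph{Tile coding at scale $h$} uses the grid of half-open squares of side $h$ and its translate by $(h/2,h/2)$. Each action has its own weights, and tiles that miss $\X$ are dropped. Both models below have four actions and are positive Harris recurrent under uniform exploration.

\begin{theorem}\label{t:tiles}
Let $\beta\in(8/9,1)$, and use scalar or count-based rates.
\begin{itemize}
\item[(a)] There is an MDP on five points of the plane, with $\cT(\cdot|z)\le3\pi$, for which tile coding at scale $1$ has $\alpha_T\bar L\le36(1-\beta)$ and $\sup_t\|Q_t\|=\infty$ almost surely for every $\theta_0$.
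\item[(b)] There is an MDP on a compact subset of the plane, with a continuous cost and a weakly continuous kernel, such that for every $n\ge0$ tile coding at scale $2^{-n}$ has $\sup_t\|Q_t\|=\infty$ almost surely for every $\theta_0$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:tiles}.
\end{proof}

Consider the models with $\varepsilon=1/4$ and $\cT\le3\pi$, for which $K=2\sqrt3$, and let $\beta\ge0.95$. By Corollary \ref{c:threshold} and part (a), the critical value of $\alpha_T\bar L$ for this class lies between $(1-\beta)/28$ and $36(1-\beta)$. Part (b) shows that the weak continuity theorem of \citet{KSY23} fails once a second quantizer is added. The mechanism is the one described by \citet{TS93}: minimizing over actions turns approximation errors into a systematic bias.

\appendix

\section{Proof of Proposition \ref{p:features} and Example \ref{ex}(iv)}\label{app:features}

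(a) Here $Sf=\sum_i\phi_i\,\mu(\phi_if)/\mu(\phi_i)$. This is a Markov kernel that preserves $\mu$, so $\|S\|\le1$. It moves $(x,u)$ only to points $(x',u)$ with $x,x'$ in a common $B_i$. By dominated convergence, $S_nf\to f$ for bounded Lipschitz $f$. Such functions are dense in $L^2(\mu)$, so the claim holds with $D=1$.

(b) Here $S_n=\Pi_n\to I$ strongly.

(c)--(e) Let $P_n$ be the operator on $L^2(\nu)$ with kernel $a_n\psi^n(x)^\top\psi^n(x')$, and let $D(x,u)=\gamma^*(u|x)\,\frac{d\pi}{d\nu}(x)$. Then $S_nf(\cdot,u)=P_n\big((Df)(\cdot,u)\big)$, so it suffices to show $P_n\to I$ strongly. In (c), take $a_n=1$, so that $P_n$ is the projection onto the first $n$ basis functions. In (d), the features are restrictions of a partition of unity on $\R^d$ whose members have a common integral, which we call $1/a_n$. Extending functions by zero, the argument of (a) applies on $L^2(\R^d)$ with compactly supported Lipschitz test functions. In (e), take $a_n=1$. Then $P_n$ differs from convolution with an approximate identity by an operator whose Hilbert--Schmidt norm tends to zero. \qed

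\medskip
We record one more property of the kernel $S$ in (a). Suppose $\|\cT(\cdot|x,u)-\cT(\cdot|x',u)\|_{TV}\le\zeta$ whenever $x,x'$ lie in a common $B_i$. The signed kernel $(S-I)T$ has total variation at most $\zeta$ at each point, and its modulus is at most $ST+T$. By Cauchy--Schwarz, $((S-I)Tv)^2\le\zeta\,(ST+T)(v^2)$. Since $\mu ST=\mu T=\pi$, we get
\begin{equation}\label{tv}
\|(S-I)Tv\|\le\zeta\|v\|_\infty,\qquad\|(S-I)Tv\|\le\sqrt{2\zeta}\,\|v\| .
\end{equation}
In Example \ref{ex}(iv), take fine quantizers and discard their null bins. Then $\zeta\to0$ by uniform continuity, so $T$ is a norm limit of the finite rank operators $ST$.

\section{Proof of Theorem \ref{t:flow}}\label{app:flow}

Let $Q(t),Q'(t)$ solve \eqref{flow}. Put $e=Q-Q'$, $v=\uQ-\uQ'$ and $g=\beta Tv$. Then $\dot e=S(g-e)$ and $|v|\le e^\sharp$. Define the tabular flow $a(t)\in L^2(\mu)$ and the remainder $r$ by
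\[
\dot a=D(g-a),\quad a(0)=0,\qquad r=e-a .
\]
For a fixed finite horizon $t_1$, write $[f]=(\int_0^{t_1}\|f(t)\|^2dt)^{1/2}$.

\emph{Step 1: the remainder controls the error.} Let the scalar function $m$ solve
\begin{equation}\label{barrier}
\dot m=-D_-(1-\beta)m+D_+K\|f\|,\quad m(0)=0,\qquad\text{where }\rho=(|a|-m)_+,\quad f=\rho+|r| .
\end{equation}
The right side is continuous in $t$ and globally Lipschitz in $m$. Hence $m$ exists for all times, and $m\ge0$. We have $|e|\le m+f$, so $|v|\le m+f^\sharp$. By \eqref{K},
\[
|g|\le\beta m+K\|f\|+\xi,\qquad\text{with }\xi\ge0\text{ and }\|\xi\|\le\|f\|/(2\chi).
\]
On $\{\rho>0\}$ we have $|a|=m+\rho$, and therefore
\[
\operatorname{sgn}(a)\,\dot a\le D\big(-(1-\beta)m+K\|f\|+\xi-\rho\big)\le\dot m+D_+\xi-D_-\rho .
\]
The functional $\|\rho\|^2=\|(a-m)_+\|^2+\|(-a-m)_+\|^2$ is continuously differentiable in $(a,m)$. Using $\|f\|\le\|\rho\|+\|r\|$, we obtain
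\[
\frac12\frac{d}{dt}\|\rho\|^2=\int\rho\,\big(\operatorname{sgn}(a)\dot a-\dot m\big)\,d\mu
\le\frac{D_-}2\|\rho\|\|f\|-D_-\|\rho\|^2\le\frac{D_-}4\big(\|r\|^2-\|\rho\|^2\big).
\]
Since $\rho(0)=0$, integration gives $[\rho]\le[r]$. Young's convolution inequality applied to \eqref{barrier} then yields
\begin{equation}\label{step1}
[f]\le2[r],\qquad[m]\le A[f],\qquad[e]\le[m]+[f]\le\Gamma[r].
\end{equation}

\emph{Step 2: $S$ is close to $D$ along the tabular flow.} Let
\[
k(t)=(S-D)D^{-1}a(t)=\beta\int_0^t(S-D)e^{-(t-s)D}\,Tv(s)\,ds .
\]
Write $v=v_1+v_2$, where $v_1$ is $v$ truncated to $[-m,m]$. Then $\|v_1\|_\infty\le m$ and $\|v_2\|\le\|f^\sharp\|\le B\|f\|$. Young's inequality, \eqref{step1} and \eqref{crit} give
\begin{equation}\label{step2}
[k]\le\eta_\infty[m]+B\eta_2[f]\le\tfrac14[f]\le\tfrac12[r].
\end{equation}

\emph{Step 3: an energy identity.} The function $y=r-k=e-SD^{-1}a$ lies in $V$. It satisfies $y(0)=e(0)$ and
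\[
\dot y=S(g-e)-S(g-a)=-Sr .
\]
Let $W=\langle y,S^{-1}y\rangle\ge0$. Since $S^{-1}S=\Pi$ and $y\in V$,
\[
\dot W=-2\langle y,r\rangle=-2\|r\|^2+2\langle k,r\rangle .
\]
Integrating and using \eqref{step2}, we get $0\le W(t_1)\le W(0)-[r]^2$. Letting $t_1\to\infty$ in \eqref{step1} gives
\[
\int_0^\infty\|e(t)\|^2dt\le\Gamma^2\langle e(0),S^{-1}e(0)\rangle\le C_1\|e(0)\|^2,\qquad C_1=\Gamma^2\|S^{-1}\| .
\]

\emph{Step 4: exponential decay.} The flow is autonomous, so $I(s)=\int_s^\infty\|e\|^2dt$ satisfies $I(s)\le C_1\|e(s)\|^2=-C_1\dot I(s)$. Hence $I(s)\le C_1e^{-s/C_1}\|e(0)\|^2$. If $L$ is a Lipschitz constant of the vector field, Gronwall's inequality gives $\|e(s+1)\|^2\le e^{2L}I(s)$, and $\|e(s)\|\le e^L\|e(0)\|$ for $s\le1$. This proves the estimate.

For large $\tau$, the map $\Psi_\tau$ is a contraction of $V$. Every $\Psi_s$ commutes with it, so its unique fixed point is fixed by every $\Psi_s$. This point is the unique equilibrium. \qed

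\section{Proof of Theorem \ref{t:error}}\label{app:error}

We first prove a static version of Step 1.

\begin{lemma}\label{l:static}
Let \eqref{K} hold, and let $e,r\in L^2(\mu)$ satisfy $|e|\le\beta Te^\sharp+|r|$. Then $|e|\le m+f$ for a function $f\ge0$ and a constant $m\ge0$ with $\|f\|\le2\|r\|$ and $m\le A\|f\|$. In particular, $\|e^\sharp\|\le\Gamma\|r\|$.
\end{lemma}
\begin{proof}
By the intermediate value theorem, there is $m\ge0$ with $(1-\beta)m=K\|f\|$, where $f=(|e|-m)_+$. Then $m\le A\|f\|$. By \eqref{K},
\[
|e|\le\beta m+K\|f\|+\xi+|r|=m+\xi+|r|,\qquad\xi\ge0,\quad\|\xi\|\le\|f\|/2 .
\]
Thus $f\le\xi+|r|$, which gives $\|f\|\le2\|r\|$. Finally, $\|e^\sharp\|\le m+B\|f\|\le\Gamma\|r\|$.
\end{proof}

Let $e=\hat Q-Q^*$, $v=\min_u\hat Q(\cdot,u)-J_\beta^*$ and $g=\beta Tv=F\hat Q-Q^*$. Since $\hat Q=\Pi F\hat Q$,
\begin{equation}\label{errid}
e=\Pi g-(I-\Pi)Q^* .
\end{equation}
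Lemma \ref{l:static} applies with $r=e-g=-(I-\Pi)g-(I-\Pi)Q^*$. Split $v$ as in Step 2 of Appendix \ref{app:flow}. Because $SD^{-1}g\in V$,
\[
\|(I-\Pi)g\|\le\|SD^{-1}g-g\|=\Big\|\int_0^\infty(S-D)e^{-\tau D}g\,d\tau\Big\|\le\eta_\infty m+B\eta_2\|f\|\le\tfrac12\|r\| .
\]
Hence $\|r\|\le2\cE$ and $\|e^\sharp\|\le2\Gamma\cE$.

For the policy, let $w=J_\beta(\cdot,\hat\gamma)-J_\beta^*\ge0$ and $E=\beta Tw$. Then
\begin{equation}\label{perf}
w(x)=\big(Q^*(x,\hat\gamma(x))-J^*_\beta(x)\big)+E(x,\hat\gamma(x)),
\end{equation}
and the first term is at most $2e^\sharp(x)$ because $\hat\gamma$ is greedy. So $w\le2e^\sharp+E^\sharp$, and $0\le E\le\beta TE^\sharp+2Te^\sharp$. Lemma \ref{l:static} and \eqref{basic} give $\|E^\sharp\|\le2\Gamma\|e^\sharp\|$. Therefore $\|w\|\le2(\Gamma+1)\|e^\sharp\|\le4\Gamma(\Gamma+1)\cE$. \qed

\section{Proof of Lemma \ref{l:track}}\label{app:track}

Assumption \ref{a:explore} has two standard consequences.
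\begin{itemize}
\item[(E1)] For bounded measurable $f$, the averages of $f(Z_t,X_{t+1})$ converge almost surely to $\int f(z,y)\,\cT(dy|z)\,\mu(dz)$.
\item[(E2)] Each $\pi$-null set is almost surely visited only finitely often.
\end{itemize}
Property (E1) follows from the ergodic theorem for $X_t$ and the strong law for bounded martingale differences. In the Harris case, (E2) holds because a set of full measure contains an absorbing set of full measure, which the chain reaches almost surely. See \citet[Theorem 17.1.7 and Proposition 4.2.3]{MT09}. In the other case a null set is almost surely never visited.

The linear relations among the features that hold $\mu$-almost everywhere form a finite-dimensional space. Hence they all hold pointwise on $\X_0\times\U$, for some $\X_0$ with $\pi(\X_0)=1$. We regard $V$ as a space of functions on $\X_0\times\U$, where its supremum norm is equivalent to $\|\cdot\|$. By (E2), for all large $t$ we have $X_t\in\X_0$ and
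\[
Q_{t+1}=Q_t+\frac{H_t(Q_t)}{t+1},\qquad H_t(Q)=\phi(\cdot)^\top G_t\phi(Z_t)\big(c(Z_t)+\beta\uQ(X_{t+1})-Q(Z_t)\big).
\]
Let $H(Q)=S(FQ-Q)$ and $R(Q)=\|c\|_\infty+\|Q\|$. There is a constant $L$ such that $H$, and $H_t$ for large $t$, are $L$-Lipschitz and bounded in norm by $LR(Q)$.

By (E1) and $G_t\to G$, almost surely the averages of $H_t(Q)$ converge to $H(Q)$ at $Q=0$ and on a countable dense subset of the unit sphere. The Lipschitz bound makes the convergence uniform on the sphere. The maps $H_t(Q)-H_t(0)$ and $H(Q)-H(0)$ are positively homogeneous. Summation by parts therefore gives $\delta'_t\to0$ such that
\begin{equation}\label{avg}
\Big\|\sum_{i=a}^{b-1}\frac{H_i(Q)}{i+1}-\log(b/a)\,H(Q)\Big\|\le\delta_t'R(Q)\qquad\text{for all }Q\in V\text{ and }t\le a\le b\le Nt .
\end{equation}

Below, $C$ depends only on $L$ and $N$. The discrete Gronwall inequality gives $R(Q_i)\le CR(Q_t)$ for $t\le i\le Nt$. Fix an integer $J$. For large $t$ and $t\le s\le Nt$, divide $[t,s]$ into at most $J$ blocks $[a,b]$ with $\log(b/a)\le(2\log N)/J$. Within a block, $\|Q_i-Q_a\|\le CR(Q_t)/J$. By \eqref{avg},
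\[
\|Q_b-Q_a-\log(b/a)H(Q_a)\|\le C(J^{-2}+\delta'_t)R(Q_t).
\]
The flow satisfies $\|\Psi_{\log(b/a)}Q_a-Q_a-\log(b/a)H(Q_a)\|\le CJ^{-2}R(Q_t)$, and $\Psi_\tau$ is $N^L$-Lipschitz for $\tau\le\log N$. Adding the errors of the blocks gives
\[
\|Q_s-\Psi_{\log(s/t)}Q_t\|\le C(J^{-1}+J\delta'_t)R(Q_t).
\]
Let $t\to\infty$ and then $J\to\infty$. \qed

\section{Proof of Theorem \ref{t:main}}\label{app:main}

For each $\tau$, the operator $e^{-\tau D}T$ is compact. Since $S_n-D\to0$ strongly, $\|(S_n-D)e^{-\tau D}T\|\to0$. By the uniform boundedness principle, these norms are at most a constant times $e^{-\tau D_-}$. Dominated convergence gives $\eta_\infty\le\eta_2\to0$, so \eqref{crit} holds for $n\ge n_0$. Also $S_nD^{-1}f\in V_n$ tends to $f$ for each $f$. Hence $\Pi_n\to I$ strongly and $\cE_n\to0$. Part (ii) is now Theorem \ref{t:error}.

(i) Multiplying $G^n$ by a positive number only rescales time in \eqref{flow}. By Theorem \ref{t:flow}, we can choose $N$ so that $\Psi_{\log N}$ contracts by the factor $1/4$. Let $x_t=\|Q_t-\hat Q_n\|$. Lemma \ref{l:track} gives, for large $t$,
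\[
x_{Nt}\le(\tfrac14+\delta_t)x_t+\delta_t\big(\|c\|_\infty+\|\hat Q_n\|\big).
\]
Hence $x_{N^j}\to0$. The same lemma and Theorem \ref{t:flow} give $\max_{N^j\le s\le N^{j+1}}x_s\le Cx_{N^j}+o(1)$, so $x_t\to0$. The convergence is uniform on $\X_0\times\U$.

(iii) If $\cE_n=0$, then $\hat Q_n=Q^*$ by (ii). For the other $n$, let $e_n=(\hat Q_n-Q^*)/\cE_n$ and $v_n=(\min_u\hat Q_n(\cdot,u)-J^*_\beta)/\cE_n$. Both sequences are bounded in $L^2$. By \eqref{errid},
\[
e_n=\beta\Pi_nTv_n-h_n,\qquad\text{where }\|h_n\|=1\text{ and }h_n\perp V_n .
\]
It suffices to show $\|Tv_n\|\to0$. Any subsequence has a further subsequence along which $e_n$ and $v_n$ converge weakly, say to $e$ and $v$. By compactness, $Tv_n\to Tv$ in norm. Since $\Pi_n\to I$ strongly, $h_n\to0$ weakly. Hence $e=\beta Tv$.

Let $\gamma^\circ$ be an optimal stationary policy, and let $\Omega_n$ be the set of states where $\gamma^\circ$ is not greedy for $\hat Q_n$. Since optimal actions are unique and $\|(\hat Q_n-Q^*)^\sharp\|\to0$, we have $\pi(\Omega_n)\to0$. The functions $v_n-e_n(\cdot,\gamma^\circ(\cdot))$ are bounded in $L^2(\pi)$ and vanish off $\Omega_n$, so they tend to zero weakly. Thus $v=e(\cdot,\gamma^\circ(\cdot))$ and $|e|\le\beta Te^\sharp$. Lemma \ref{l:static} with $r=0$ gives $e=0$, and so $Tv=0$. \qed

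\section{Proofs of Corollaries \ref{c:cube}--\ref{c:dither}}\label{app:cor}

\emph{Corollary \ref{c:cube}.} The first claim follows from Example \ref{ex}(ii), Proposition \ref{p:features} and Theorem \ref{t:main}. For the second, differentiate
\[
Q^*(x,u)=c(x,u)+\beta\int J_\beta^*(y)\,p(y|x,u)\,dy
\]
under the integral. This shows that $Q^*(\cdot,u)$ has $s$ bounded continuous derivatives. Splines of degree at least $s-1$ and mesh $h$ approximate such a function within $O(h^s)$ \citep[Chapter 12]{Schumaker07}, and $M$ is of order $h^{-d}$. \qed

\medskip
\emph{Corollary \ref{c:threshold}.} Take $D=1$. By \eqref{tv}, $\eta_\infty\le\alpha_T\bar L$ and $\eta_2\le(2\alpha_T\bar L)^{1/2}$. Each term of \eqref{crit} is then at most $1/8$. Theorems \ref{t:flow} and \ref{t:error} apply, and convergence follows as in Appendix \ref{app:main}(i). \qed

\medskip
\emph{Corollary \ref{c:dither}.} Let $\cT_\sigma(\cdot|z)$ be the law of the dithered next state. The $\nu$-measures of balls of radius $\sigma$ are bounded below, so $\cT_\sigma(\cdot|z)\le\kappa\pi$ for some $\kappa$. The corresponding operator is Hilbert--Schmidt. Property (E1) holds with $\cT_\sigma$, and the dithered states almost surely avoid any given $\pi$-null set.

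The proofs of convergence and of the first bound of Theorem \ref{t:error} use nothing else about the kernel. Hence for large $n$ the iterates converge to a limit $\hat Q_n$, and $\|(\hat Q_n-Q^\sigma)^\sharp\|\to0$, where $Q^\sigma$ is the optimal Q-function for $\cT_\sigma$. The Bellman operator of $\cT_\sigma$ moves $Q^*$ by at most $\beta\omega(\sigma)$, so $\|Q^\sigma-Q^*\|_\infty\le\beta\omega(\sigma)/(1-\beta)$.

Iterating \eqref{perf}, the integral in the corollary equals $\sum_t\beta^tE^{\hat\gamma_n}_\pi[g_n(X_t)]$, where $g_n(x)=Q^*(x,\hat\gamma_n(x))-J_\beta^*(x)$. The functions $g_n$ are uniformly bounded, and
\[
g_n\le2(\hat Q_n-Q^\sigma)^\sharp+\frac{2\beta\omega(\sigma)}{1-\beta}.
\]
Under any stationary policy started from $\pi$, the law of $X_t$ is at most $\varepsilon^{-t}\pi$. So for each $t$ the first term contributes $o(1)$, and the claim follows by summing over $t$. \qed

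\section{Proof of Theorem \ref{t:necessary}}\label{app:necessary}

Let $H_0\subset L^2(\mu_\lambda)$ consist of the functions with $f(\cdot,a)=f(\cdot,b)$. It is isometric to $L^2(\mu)$ and contains the ranges of $T$ and $F$. Splitting therefore preserves compactness, and (a) implies (b) by Theorem \ref{t:main}.

Suppose that $T$ is not compact. Choose $\rho>0$ so that its distance from the finite rank operators exceeds $2\rho$. Put $R=64/(\beta\rho)$ and $C=1+B(R+2)$, where $B=\varepsilon^{-1/2}$ refers to the original policy. We have $\|f^\sharp\|\le B\|f\|$ on $H_0$ and $\|f^\sharp\|\le\lambda B\|f\|$ on $L^2(\mu_\lambda)$. The number $\lambda$ will be large in terms of $\beta,\rho,B$ only.

\emph{The features.} Take any finite Borel partition of $\X$. Let $L$ be the space of functions that are constant on each bin for each action, and let $\Pi_L$ be the projection onto it. The measures $\mu_\lambda(dx,a)$ and $\mu_\lambda(dx,b)$ are proportional, so $\Pi_LH_0\subset H_0$. Hence $L=L_0\oplus L_1$, with $L_0=L\cap H_0$ and $L_1\perp H_0$.

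The functions $w\in L^2(\pi)$ with $w\mathbf 1_{\{u=b\}}\perp L$ form a closed subspace of finite codimension, in which simple functions are dense. By the choice of $\rho$, it contains a simple $w$ with $\|w\|\le1$ and $\|(I-\Pi_L)Tw\|>2\rho$. After changing the sign of $w$ if needed, $\|(I-\Pi_L)Tw_+\|>\rho$. Choose a simple $h\in H_0$ with $h\perp L$, $\|h\|=1$ and $\langle h,Tw_+\rangle>\rho$. Set
\[
\psi=-h-\lambda w\mathbf 1_{\{u=b\}},\qquad V=L\oplus\R\psi .
\]
Since $\mu_\lambda(dx,b)=\lambda^{-2}\mu(dx,a)$,
\begin{equation}\label{rare}
\|\lambda w\mathbf 1_{\{u=b\}}\|\le1,\qquad|\langle\lambda w\mathbf 1_{\{u=b\}},g\rangle|\le\|g\|/\lambda\quad\text{for }g\in H_0 .
\end{equation}
Thus $\psi\perp L$ and $0<\|\psi\|\le2$.

\emph{An expanding region.} With orthonormal features and $G=I$ we have $S=\Pi$. Write $Q=\ell+k+s\psi$, with $\ell\in L_0$, $k\in L_1$ and $s\in\R$. The flow becomes
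\[
\dot\ell=\Pi_LFQ-\ell,\qquad\dot k=-k,\qquad\dot s=\langle\psi,FQ\rangle/\|\psi\|^2-s .
\]
Consider the region
\[
\mathcal C=\{Q:\ s\ge1+\|c\|_\infty,\ \ \|\ell\|\le Rs,\ \ \|k\|\le s/\lambda\}.
\]
The minimum over actions of $-s\lambda w\mathbf 1_{\{u=b\}}$ is $-s\lambda w_+$. Hence on $\mathcal C$ we have $|\uQ+s\lambda w_+|\le(\ell-sh)^\sharp+k^\sharp$, and the right side has norm at most $B(R+2)s$. It follows that $\|FQ+\beta s\lambda Tw_+\|\le Cs$. By \eqref{rare},
\[
\langle\psi,FQ\rangle\ge(\beta\rho\lambda-1-2C)s,\qquad\|FQ\|\le(\lambda+C)s .
\]
For large $\lambda$ this gives, on $\mathcal C$,
\[
\dot s\ge\frac{\beta\rho\lambda}{16}\,s\ge s,\qquad\frac{d^+}{d\tau}\|\ell\|\le2\lambda s\le\frac R2\,\dot s .
\]
The vector field points strictly inward on the boundary of $\mathcal C$, so $\mathcal C$ is forward invariant. At time $\log4$ we have
\[
s\ge4s(0),\qquad\|\ell\|\le\tfrac R2\big(s+s(0)\big)\le\tfrac58Rs,\qquad\|k\|\le\frac{s}{16\lambda}.
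\]
Also $\|c\|_\infty+\|Q\|\le(R+4)s$ on $\mathcal C$. So there is $\delta>0$ with the following property. If $Q\in\mathcal C$, then every point within $\delta(\|c\|_\infty+\|Q\|)$ of $\Psi_{\log4}Q$ lies in $\mathcal C$, and its $s$-coordinate is at least twice that of $Q$.

\emph{Divergence.} Apply Lemma \ref{l:track} with $N=4$ and gains $I$. Choose $t_0$ so that $\sup_{t\ge t_0}\delta_t\le\delta$ with probability at least $1/2$. Take $Q_0\in\mathcal C$, $G_t=0$ for $t<t_0$, and $G_t=I$ afterwards. On the event above, the $s$-coordinate of $Q_{4^jt_0}$ at least doubles with each $j$. The iterates are therefore unbounded with probability at least $1/2$.

\emph{The basis.} Since $\psi$ is simple, $V$ is contained in the space $L$ of a finer partition. Repeat the construction, with the same $\lambda$, along partitions that generate the Borel sets. This gives $L^1\subset V^1\subset L^2\subset V^2\subset\cdots$ with dense union. An orthonormal basis adapted to this chain violates (b). \qed

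\section{Proof of Theorem \ref{t:tiles}}\label{app:tiles}

\emph{A five-point block.} Let $\U=\{-1,1\}^2$, and let exploration be uniform. Take the four points $x_j=(8,\frac12)+\frac14j$, $j\in\{-1,1\}^2$, and a point $\Delta=(10+\frac14,\frac14)$. At scale $1$, the first tiling groups the $x_j$ by $j_1$ and the second groups them by $j_2$. The point $\Delta$ is alone in both of its tiles. So $V$ consists of the functions that are arbitrary at $\Delta$ and have the form $Q(x_j,u)=a_u+b_uj_1+b'_uj_2$.

For $0<p\le1/8$, define a kernel $P$ as follows. From $x_j$, the action $u=j$ leads to $\Delta$ with probability $8p$, and the other actions never lead to $\Delta$. From $\Delta$, every action stays at $\Delta$ with probability $1-p$. All remaining mass is spread uniformly over the $x_j$. The invariant law $\pi_0$ under exploration has $\pi_0(\Delta)=2/3$ and $\pi_0(x_j)=1/12$. In particular, $P(\cdot|z)\le3\pi_0$.

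Define the linear functional
\[
\Lambda(f)=\frac14\sum_uf(\Delta,u)-\frac1{16}\sum_{j,u}(1-j_1u_1-j_2u_2)\,f(x_j,u).
\]
It vanishes on constants. Since $\mu(x_j,u)$ does not depend on $j$, we have $\Lambda=\langle\psi,\cdot\rangle$ for some $\psi\in V$. For $Q\in V$, put
\[
v=\frac14\sum_j\uQ(x_j),\qquad w=\uQ(\Delta),\qquad\bar w=\frac14\sum_uQ(\Delta,u).
\]
The form of $Q$ gives, for each $u$,
\[
\frac14\sum_j(1-j_1u_1-j_2u_2)\,Q(x_j,u)=a_u-b_uu_1-b_u'u_2=Q(x_{-u},u)\ge\uQ(x_{-u}).
\]
Also $P\uQ(\Delta,u)=w-p(w-v)$ and $P\uQ(x_j,u)=v+8p(w-v)\mathbf 1_{\{j=u\}}$. The weight $1-j_1u_1-j_2u_2$ equals $-1$ at $j=u$. Hence
\begin{equation}\label{block}
\Lambda(Q)\le\bar w-v,\qquad\Lambda(P\uQ)=(1+p)(w-v).
\end{equation}

(a) Take $\cT=P$, $p=(1-\beta)/\beta$ and $c=\mathbf 1_{\{x=\Delta\}}$. Distinct points $x_j$ are at distance $1/2$, and their kernels differ by at most $16p$ in total variation. Move $\Delta$ to the right by a large integer, which does not affect \eqref{block}. Then $\alpha_T=32p$ is a Lipschitz constant for $\cT$, and $\alpha_T\bar L\le32p\le36(1-\beta)$.

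Since $\beta(1+p)=1$, \eqref{block} shows that along any solution of \eqref{flow},
\begin{equation}\label{drift}
\frac d{d\tau}\langle S^{-1}\psi,Q\rangle=\Lambda(FQ-Q)\ge\Lambda(c)-(\bar w-w).
\end{equation}
For both types of rates, $S$ acts at $\Delta$ as multiplication by a positive constant that is the same for all actions. The target $FQ(\Delta,u)$ does not depend on $u$. The differences $Q(\Delta,u)-Q(\Delta,u')$ therefore decay exponentially, and $\bar w-w\to0$. As $\Lambda(c)=1$, every solution of \eqref{flow} tends to infinity in norm.

Suppose that $\|Q_t\|\le R$ for all $t$, on a trajectory for which Lemma \ref{l:track} holds for every $N$. Any limit point $Q$ of the iterates then satisfies $\|\Psi_{\log N}Q\|\le R$ for every $N$. This is a contradiction.

(b) Let $\X_n$ be the original block scaled by $2^{-n}$, with points $2^{-n}x_j$ and $\Delta_n=2^{-n}\Delta$, and let $\pi_n$ be the corresponding copy of $\pi_0$. The set $\X=\{0\}\cup\bigcup_{n\ge0}\X_n$ is compact. Let $P$ act on each block with $p=1/8$, and let it fix the origin. Define
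\[
\pi=\sum_{n\ge0}2^{-n-1}\pi_n,\qquad\cT=\frac8{9\beta}\,P+\Big(1-\frac8{9\beta}\Big)\pi,\qquad c=\sum_{n\ge0}2^{-n}\mathbf 1_{\{x=\Delta_n\}} .
\]
Under exploration, the chain satisfies Doeblin's condition and has invariant law $\pi$. Every point except the origin is isolated, and the blocks shrink to the origin. So $c$ is continuous and $\cT$ is weakly continuous.

At scale $2^{-n}$, the tiles that meet $\X_n$ have first coordinate in $2^{-n}[7,11)$. They contain no other point of $\X$. Thus the functional $\Lambda$ of the block $\X_n$ is again represented by an element of $V$, and \eqref{block} holds. The reset to $\pi$ adds a constant to $FQ$, on which $\Lambda$ vanishes. Since $\frac89(1+p)=1$, inequality \eqref{drift} holds with $\Lambda(c)=2^{-n}>0$. The rest of the argument is as in (a). \qed

\end{document}
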